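\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Exact Evaluation of the Factorized Weighted Tensor Schatten-$p$ Norm via Singular Value Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Factorized spectral regularization replaces a penalty on a large tensor with penalties on two small factors. Wang \emph{et al.} recently proved that this replacement is exact for the weighted tensor Schatten-$p$ norm with weights $c(\sigma+\varepsilon)^{q-1}$, provided that $0<p\le1$ and $1-4p^2/(1+4p)\le q\le1$. This paper evaluates the same factorized objective for every $p>0$ and every real $q$. For equal factor exponents, its infimum is the cost of a minimum-weight matching of the singular values in each transform-domain slice. The same cost is a lower bound for all other exponents. The formula contains the earlier identity, proves that its lower bound on $q$ is necessary, and identifies the tensors for which the identity survives below that bound. It also yields the best dimension-free constant comparing the two sides. This constant exceeds $1/2$ for $p+q>1$, equals $1/2$ for $p+q=1$, and vanishes for $p+q<1$. Finally, computing the weights from the product of the factors gives an exact identity on the whole range $p+q\ge1$, for any number of factors, and this range is optimal. The main proof combines the solution of Horn's problem with a contour-integral estimate that forces optimal factorizations to split into blocks of size at most two.
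\end{abstract}

\section{Introduction}

Low-rank tensor completion recovers a multiway array from partial observations by penalizing its spectrum. Under the tensor-tensor product (t-product), this spectrum consists of the singular values of the frontal slices after a transform along the third mode \cite{Kilmer,Kernfeld,Lu}. Weighted Schatten-$p$ penalties shrink large singular values less than small ones, but evaluating them requires a singular value decomposition (SVD) of every full slice. A factorization $\X=\U*\V$ of small width avoids this cost. One must then determine which penalty on $\X$ a given penalty on the factors represents.

Wang \emph{et al.} \cite[Theorem~1]{Wang} proved that, for $1/p=1/p_1+1/p_2$,
\begin{multline}
\frac1p\|\X\|_{W_\X,S_p}^p
=\min_{\X=\U*\V}\Big\{\frac1{p_1}\|\U\|_{W_{\U,\V},S_{p_1}}^{p_1}\\
+\frac1{p_2}\|\V\|_{W_{\U,\V},S_{p_2}}^{p_2}\Big\}.
\label{eq:identity}
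\end{multline}
Both weight arrays come from the rule $w(t)=c(t+\varepsilon)^{q-1}$. For $W_\X$ it is applied to the singular values of $\X$, and for $W_{\U,\V}$ to the products of corresponding singular values of the factors. Their theorem assumes $0<p,q\le1$ and
\begin{equation}
q\ge1-\frac{4p^2}{1+4p}.
\label{eq:threshold}
\end{equation}
Condition~\eqref{eq:threshold} makes $h(t)=t^pw(t)$ a convex function of $\log t$, so that a classical inequality of Horn applies.

The penalty $h$, however, is increasing on the larger range $p+q\ge1$, and the additional parameters are of practical interest. Three of the four settings of $(p,q)$ chosen in \cite{Wang} for its second, column-based tensor model violate \eqref{eq:threshold}: they are $(0.5,0.6)$, $(0.85,0.2)$, and $(0.55,0.5)$. For such parameters, the right side of \eqref{eq:identity} is a nonconvex minimization over all spectra that two factors of $\X$ can have, and majorization does not evaluate it.

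This paper solves that minimization for equal factor exponents and derives the consequences for arbitrary exponents. The contributions are the following.
\begin{itemize}
\item We prove an exact formula for all $p>0$ and $q\in\R$ (Theorem~\ref{thm:matching}). For $p_1=p_2$, the factorized value is a minimum-weight matching cost whose edge weights are one-dimensional minima. Under \eqref{eq:threshold}, the theorem reduces to \eqref{eq:identity} for all exponents. Otherwise it gives a necessary and sufficient test for a given tensor to satisfy \eqref{eq:identity} for all exponents.
\item We find the best dimension-free constant relating the two sides of \eqref{eq:identity}, and we show that \eqref{eq:threshold} is necessary for each choice of exponents (Theorem~\ref{thm:constant}).
\item We extend the identity to the optimal range $p+q\ge1$, and to any number of factors, by taking the weights from the product of the factors (Theorem~\ref{thm:product}).
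\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:notation} fixes notation. Sections~\ref{sec:factor} and~\ref{sec:product} treat factor-induced and product-induced weights. Section~\ref{sec:conclusion} concludes, and the appendices contain the proofs.

\section{Related Work}
\label{sec:related}

\subsection{Factorized Schatten-$p$ and Weighted Norms}

The representation of the nuclear norm by the Frobenius norms of two factors underlies maximum-margin matrix factorization \cite{Srebro}. Xu \emph{et al.} \cite{Xu} and Shang \emph{et al.} \cite{Shang} gave such representations for unweighted Schatten quasi-norms, with flexible exponents and several factors. Jiang \emph{et al.} \cite{Jiang} developed tensor versions for particular exponents. Chen \emph{et al.} \cite{Chen} used factor-induced weights in the case $p=1$, $p_1=p_2=2$. Identity~\eqref{eq:identity} is the closest result to ours and, to our knowledge, the most general one for such weights. We retain two steps from its proof: Young's inequality and the balanced SVD factorization.

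A second line of work penalizes the lengths of paired columns. It covers Schatten quasi-norms \cite{Giampouras}, concave penalties \cite{Ornhag}, and weighted nuclear norms \cite{Iglesias}. It also covers the present penalty when $0<p,q\le1$ and $p+q\ge1$ \cite[Theorem~3]{Wang}. These objectives are not functions of the factor spectra, and they do not determine the right side of \eqref{eq:identity}. Table~\ref{tab:comparison} compares what is known about that quantity.

\subsection{Singular Values of Matrix Products}

Horn's product inequality controls functions that are convex on the logarithmic scale \cite{HornJohnson}. Related functional inequalities for sums rely on concavity or convexity \cite{Audenaert,Zhou}. In our setting, $h(e^x)$ may be convex, then concave, and then convex again.

We use the solution of Horn's problem by Klyachko and by Knutson and Tao \cite{Klyachko98,KnutsonTao,Fulton}, together with Klyachko's transfer from products to sums \cite{Klyachko00}. Three further ideas are borrowed: averaging the spectra of two summands (compare \cite{FFLP}), the local freedom of the spectra of an irreducible pair (compare \cite{Knutson} and \cite[Theorem~5]{Fulton}), and the block structure of two projections \cite{Halmos}. The new step is to prove that a minimizer is assembled from pairs of projections.

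\begin{table}[!t]
\centering
\caption{The right side of \eqref{eq:identity} for $p_1=p_2$. The ratio is its least possible size relative to the left side. Theorem~\ref{thm:matching} gives its exact value in all four ranges.}
\label{tab:comparison}
\footnotesize
\begin{tabular}{@{}lcc@{}}
\toprule
Parameter range & Result in \cite{Wang} & Infimal ratio\\
\midrule
\eqref{eq:threshold} holds & identity, $p,q\le1$ & $1$\\
$p+q>1$, \eqref{eq:threshold} fails & not covered & $\kappa\in(1/2,1)$\\
$p+q=1$ & not covered & $1/2$\\
$p+q<1$ & not covered & $0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Notations and Preliminaries}
\label{sec:notation}

\subsection{Transform-Based Tensor Algebra}

We work in the setting of \cite{Lu,Wang}. Fix $\mathbf L\in\R^{n_3\times n_3}$ with $\mathbf L^\top\mathbf L=\ell\mathbf I$, where $\ell>0$. Applying $\mathbf L$ along the third mode of $\X\in\R^{n_1\times n_2\times n_3}$ gives a tensor with frontal slices $\bar\X^{(i)}$. The relation $\X=\U*\V$ means that $\bar\X^{(i)}=\bar\U^{(i)}\bar\V^{(i)}$ for all $i$. The tubal rank is $\rank_t(\X)=\max_i\rank(\bar\X^{(i)})$.

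Throughout, the width $r\ge\rank_t(\X)$ is fixed, $\U\in\R^{n_1\times r\times n_3}$, and $\V\in\R^{r\times n_2\times n_3}$. Singular values $\sigma_j(\cdot)$ are listed in nonincreasing order and padded with zeros. We write $\sigma_{ij}=\sigma_j(\bar\X^{(i)})$ for $1\le j\le r$. The nonincreasing eigenvalue vector of a Hermitian matrix $\bA$ is $\lambda(\bA)$.

\subsection{Weighted Norms and the Factorized Value}

Let $p,c,\varepsilon>0$ and $q\in\R$, and put
\[
w(t)=c(t+\varepsilon)^{q-1},\qquad h(t)=t^pw(t).
\]
For a nonnegative array $W=[w_{ij}]$, define
\[
\|\X\|_{W,S_p}^p=\frac1\ell\sum_{i=1}^{n_3}\sum_{j=1}^r w_{ij}\,\sigma_j(\bar\X^{(i)})^p .
\]
The array $W_\X$ has entries $w(\sigma_{ij})$, and $W_{\U,\V}$ has entries $w\big(\sigma_j(\bar\U^{(i)})\sigma_j(\bar\V^{(i)})\big)$. Exponents $p_1,p_2>0$ are called admissible if $1/p_1+1/p_2=1/p$. We denote the two sides of \eqref{eq:identity} by
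\[
R(\X)=\frac1p\|\X\|_{W_\X,S_p}^p=\frac1{p\ell}\sum_{i,j}h(\sigma_{ij})
\]
and
\begin{multline}
\Phi_{p_1,p_2}(\X)=\inf_{\X=\U*\V}\Big\{\frac1{p_1}\|\U\|_{W_{\U,\V},S_{p_1}}^{p_1}\\
+\frac1{p_2}\|\V\|_{W_{\U,\V},S_{p_2}}^{p_2}\Big\}.
\label{eq:Phi}
\end{multline}

\subsection{Spectra of Products and Sums}

\begin{lemma}[Product inequalities, {\cite[Sec.~3.3]{HornJohnson}}]
\label{lem:horn}
Let $\bU\in\R^{m\times r}$ and $\bV\in\R^{r\times n}$. For all $j,k\ge1$,
\begin{align*}
\sigma_{j+k-1}(\bU\bV)&\le\sigma_j(\bU)\sigma_k(\bV),\\
\prod_{l\le k}\sigma_l(\bU\bV)&\le\prod_{l\le k}\sigma_l(\bU)\sigma_l(\bV).
\end{align*}
If $f$ is continuous and nondecreasing on $[0,\infty)$ and $f(e^x)$ is convex, then
\[
\sum_{j\le r}f(\sigma_j(\bU\bV))\le\sum_{j\le r}f(\sigma_j(\bU)\sigma_j(\bV)).
\]
\end{lemma}

\begin{lemma}[Horn cone, \cite{Klyachko98,KnutsonTao,Klyachko00}]
\label{lem:cone}
Let $\mathcal H_k$ be the set of triples $(\lambda(\bA),\lambda(\bB),\lambda(\bA+\bB))$ with $\bA,\bB$ complex Hermitian of order $k$.
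\begin{enumerate}
\item The set $\mathcal H_k$ is a closed convex cone.
\item For invertible $k\times k$ matrices $\bU$ and $\bV$, the triple $(\log\sigma(\bU),\log\sigma(\bV),\log\sigma(\bU\bV))$ belongs to $\mathcal H_k$.
\end{enumerate}
\end{lemma}

Both parts are also presented in \cite[Secs.~1 and~5]{Fulton}.

\section{Factorization with Factor-Induced Weights}
\label{sec:factor}

\subsection{The Matching Formula}

A $2\times2$ matrix with singular values $s\ge t$ has factorizations in which the products of corresponding factor singular values are $\theta s$ and $t/\theta$, for any $\theta\ge1$. This operation can be applied to disjoint pairs of singular values of a larger matrix, which motivates the following definition.

\begin{definition}[Matching cost]
For $s\ge t\ge0$, let
\[
h_2(s,t)=\inf_{\theta\ge1}\{h(\theta s)+h(t/\theta)\}.
\]
For $s_1\ge\dots\ge s_r\ge0$, let
\[
M(\mathbf s)=\min_\pi\Big\{\sum_{(j,k)\in\pi}h_2(s_j,s_k)+\sum_{j\ \mathrm{unmatched}}h(s_j)\Big\},
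\]
where $\pi$ ranges over all sets, possibly empty, of disjoint pairs $j<k$ in $\{1,\dots,r\}$.
\end{definition}

The next lemma says that no interaction among three or more singular values can improve on this pairwise operation. It replaces the last assertion of Lemma~\ref{lem:horn} when $h(e^x)$ is not convex.

\begin{lemma}[Matching inequality]
\label{lem:matching}
Let $p>0$, $q\in\R$, $\bU\in\R^{m\times r}$, and $\bV\in\R^{r\times n}$. Then
\[
\sum_{j=1}^r h(\sigma_j(\bU)\sigma_j(\bV))\ge M\big(\sigma_1(\bU\bV),\dots,\sigma_r(\bU\bV)\big).
\]
\end{lemma}

\begin{theorem}[Exact factorized value]
\label{thm:matching}
Let $p,c,\varepsilon>0$, $q\in\R$, and $\rank_t(\X)\le r$. Then
\begin{equation}
\Phi_{2p,2p}(\X)=\frac1{p\ell}\sum_{i=1}^{n_3}M(\sigma_{i1},\dots,\sigma_{ir}),
\label{eq:matching}
\end{equation}
and this infimum is attained when $p+q>1$. For all admissible $p_1,p_2$,
\begin{equation}
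\Phi_{2p,2p}(\X)\le\Phi_{p_1,p_2}(\X)\le R(\X).
\label{eq:sandwich}
\end{equation}
\end{theorem}

\begin{corollary}[Pairwise test]
\label{cor:test}
A tensor $\X$ satisfies \eqref{eq:identity} for all admissible exponents if and only if
\begin{equation}
h_2(\sigma_{ij},\sigma_{ik})=h(\sigma_{ij})+h(\sigma_{ik})
\label{eq:test}
\end{equation}
for all $i$ and all $j<k\le r$. Under \eqref{eq:threshold}, every tensor passes this test. If $\delta=p+q-1>0$, a tensor passes whenever each of its slices has at most one singular value, counted with multiplicity, in the interval $\big(0,\varepsilon(p/\delta)^{1+1/\delta}\big)$.
\end{corollary}

Appendix~\ref{app:factor} proves these statements.

\begin{remark}[Relation to the earlier identity]
The second assertion of Corollary~\ref{cor:test} contains \cite[Theorem~1]{Wang}. The third extends that theorem, with the objective unchanged, to all $p+q>1$ once $\varepsilon$ is small relative to the nonzero spectrum of $\X$. Formula~\eqref{eq:matching} also identifies the model behind the factorized objective. For any data loss, using that objective with $p_1=p_2$ gives the same infimum as using the matching penalty on tensors of tubal rank at most $r$. Taking $n_3=1$ and $\mathbf L=1$ gives the matrix statements.
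\end{remark}

\subsection{Sharp Constant and Parameter Range}

Define the scalar quantity
\begin{equation}
\kappa=\kappa(p,q)=\inf_{a,b>0}\frac{h(a)+h(b)}{2h(\sqrt{ab})},
\label{eq:kappa}
\end{equation}
which does not depend on $c$ or $\varepsilon$.

\begin{theorem}[Optimal comparison]
\label{thm:constant}
For all $p>0$, $q\in\R$, admissible $p_1,p_2$, and $\rank_t(\X)\le r$,
\begin{equation}
\kappa R(\X)\le\Phi_{p_1,p_2}(\X)\le R(\X).
\label{eq:comparison}
\end{equation}
The constant satisfies
\[
\begin{cases}
\kappa=1,&\text{if \eqref{eq:threshold} holds},\\
1/2<\kappa<1,&\text{if $p+q>1$ and \eqref{eq:threshold} fails},\\
\kappa=1/2,&\text{if }p+q=1,\\
\kappa=0,&\text{if }p+q<1.
\end{cases}
\]
Suppose that $\min\{n_1,n_2,r\}\ge2$. Then $\kappa$ cannot be increased when $p_1=p_2$. Moreover, for each fixed admissible pair, \eqref{eq:identity} holds for all $\X$ of tubal rank at most $r$ if and only if \eqref{eq:threshold} holds.
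\end{theorem}

The proof is in Appendix~\ref{app:constant}.

\begin{remark}[Size of the gap]
Take $n_3=\ell=c=\varepsilon=1$, $p=q=1/2$, and $p_1=p_2=1$. For $\mathbf X=3\mathbf I_2$, the left side of \eqref{eq:identity} is $2\sqrt3>3.4$. The factors $\diag(30,0.1)$ and $\diag(0.1,30)$ have objective value $2[h(900)+h(0.01)]<2.2$. The proof of Theorem~\ref{thm:constant} shows that multiples of $\mathbf I_2$ already give the worst ratio over all dimensions.
\end{remark}

\section{Factorization with Product-Induced Weights}
\label{sec:product}

\subsection{Factorization Identity}

The gap above arises because misaligned factors can lower their own weights without changing their product. This is impossible if the weights depend only on the product.

\begin{theorem}[Identity on the full monotone range]
\label{thm:product}
Let $d\ge2$, let $p_1,\dots,p_d>0$ satisfy $\sum_l1/p_l=1/p$, and let $\rank_t(\X)\le r$. Let $W$ be a nonnegative array such that $w_{ij}\sigma_{ij}^p$ is nonincreasing in $j$ for every $i$. Then
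\begin{equation}
\frac1p\|\X\|_{W,S_p}^p
=\min_{\X=\U_1*\cdots*\U_d}\ \sum_{l=1}^d\frac1{p_l}\|\U_l\|_{W,S_{p_l}}^{p_l},
\label{eq:product}
\end{equation}
where all inner dimensions equal $r$. In particular, if $p+q\ge1$, then \eqref{eq:product} holds for every $\X$ with $W=W_\X$. If $p+q<1$ and $\min\{n_1,n_2,r\}\ge2$, it fails for some $\X$ with $W=W_\X$.
\end{theorem}

The proof, given in Appendix~\ref{app:product}, is elementary and independent of Theorem~\ref{thm:matching}.

\begin{remark}[Gain in the parameter range]
The lower bound on $q$ drops from $2/3$ to $1/2$ at $p=1/2$, and from $1/5$ to $0$ at $p=1$. A factor-spectral identity with flexible exponents is thus available wherever the column identity of \cite[Theorem~3]{Wang} is.
\end{remark}

\subsection{Computational Complexity}

Let $d=2$ and $r\le\min\{n_1,n_2\}$. Thin QR decompositions of $\bar\U^{(i)}$ and $(\bar\V^{(i)})^\top$ reduce the singular values of the product to those of an $r\times r$ matrix. Hence $W_{\U*\V}$ costs $\mathcal O((n_1+n_2)n_3r^2)$ operations in the transform domain, the same order as $W_{\U,\V}$. Evaluating \eqref{eq:matching} takes, per slice, $\binom r2$ scalar minimizations and one weighted matching problem, which is solvable in polynomial time \cite{Edmonds}.

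\section{Conclusion}
\label{sec:conclusion}

With equal exponents, the factorized weighted Schatten-$p$ objective represents a matching penalty on the singular values for every $p>0$ and $q\in\R$. This penalty agrees with the weighted Schatten-$p$ penalty in all dimensions exactly under \eqref{eq:threshold}, and \eqref{eq:kappa} measures the worst discrepancy elsewhere. Product-induced weights remove the discrepancy exactly when $p+q\ge1$.

For unequal exponents and tensors that fail \eqref{eq:test}, we have the bounds \eqref{eq:sandwich} and \eqref{eq:comparison} but no exact formula. The results concern optimal values. The convergence and empirical behavior of algorithms using product-induced weights are not studied here.

\appendices
\section{Proofs for Factor-Induced Weights}
\label{app:factor}

Put $\delta=p+q-1$. Dividing $\X$, $\U$, and $\V$ by $\varepsilon$, $\varepsilon^{p/p_1}$, and $\varepsilon^{p/p_2}$, and all costs by $c\varepsilon^\delta$, reduces every statement to $c=\varepsilon=1$. We assume this normalization below.

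\subsection{The Scalar Penalty}

Let $\psi(x)=h(e^x)$ and $y=e^x$. Differentiation gives
\begin{align}
\psi'(x)&=y^p(1+y)^{q-2}(p+\delta y),\label{eq:psi1}\\
\psi''(x)&=y^p(1+y)^{q-3}\big[(p+\delta y)^2-(p-\delta)y\big].\label{eq:psi2}
\end{align}
Thus $h$ is increasing if $\delta\ge0$, and it tends to infinity if $\delta>0$. If $\delta<0$, it increases and then decreases to zero.

The infimum of $(p+\delta y)^2/y$ over $y>0$ is zero if $\delta\le0$. If $\delta>0$, it equals $4p\delta$ and is attained at $y=p/\delta$. Consequently, $\psi$ is convex if and only if $\delta\ge p/(1+4p)$, which is \eqref{eq:threshold}.

The main work concerns the \emph{intermediate range}
\begin{equation}
0<\delta<p/(1+4p).
\label{eq:range}
\end{equation}
Assume \eqref{eq:range} for the rest of this subsection. Set $K=p/\delta$ and $\beta=2-q=1+\delta(K-1)$. Then
\begin{equation}
\delta<\frac14,\qquad 1-\frac1K>4\delta,\qquad 1-\frac\beta K>3\delta,
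\label{eq:constants}
\end{equation}
where the last bound uses $1-\beta/K=(1-\delta)(1-1/K)$. In particular, $1<\beta<K$. Define
\[
G(x)=\log\frac{\psi'(x)}\delta=px-\beta\log(1+e^x)+\log(K+e^x),
\]
so that $\psi''=\psi'G'$.

By \eqref{eq:psi2}, there are points $x_-<\log K<x_+$ such that $G'<0$ on $(x_-,x_+)$ and $G'>0$ outside $[x_-,x_+]$. Also, $G(x)\to\pm\infty$ as $x\to\pm\infty$. Hence $G$ takes each value at most three times, and a value taken more than once lies in $[G(x_+),G(x_-)]$. If a value is taken at $x_1<x_2<x_3$, then
\begin{equation}
x_1<x_-<x_2<x_+<x_3.
\label{eq:order}
\end{equation}

We need two estimates. First,
\[
G'(x)=p-\frac{\beta y}{1+y}+\frac y{K+y}
=\delta+\frac\beta{1+y}-\frac K{K+y}.
\]
Since $K(1+y)-\beta(K+y)=(K-1)[(1-\delta)y-\delta K]$, we obtain
\begin{equation}
G'<p\ \text{ on }\R,\qquad G'<\delta\ \text{ on }[\log K,\infty).
\label{eq:slopes}
\end{equation}
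Second, let $y=Kv$ with $v\ge1$. The bounds $1-1/u\le\log u\le u-1$ and \eqref{eq:constants} give
\begin{align}
G(x)-\delta x
&=\log\frac{y+K}{y+1}-\delta(K-1)\log\Big(1+\frac1y\Big)\notag\\
&\ge\Big(1-\frac1K\Big)\Big(\frac1{v+1}-\frac\delta v\Big)\notag\\
&\ge\delta\Big(\frac4{v+1}-\frac1v\Big)>0.
\label{eq:Glower}
\end{align}

\subsection{A Three-Root Inequality}

The lower bound in the next lemma drives the matching formula. The upper bound identifies the sharp constant.

\begin{lemma}
\label{lem:roots}
Assume \eqref{eq:range}. If $x_1<x_2<x_3$ satisfy $G(x_m)=\xi$ for $m=1,2,3$, then
\[
0<\sum_{m=1}^3\frac1{G'(x_m)}<\frac1p+\frac1\delta.
\]
\end{lemma}

\begin{proof}
\emph{Boundary values.} With principal logarithms, $G$ is holomorphic in the strip $|\operatorname{Im}z|<\pi$ and has bounded imaginary part there. It continues across the edges except at $\pm\ii\pi$ and $\log K\pm\ii\pi$. Its boundary values are $G(x\pm\ii\pi)=H(x)\pm\ii\pi\nu(x)$, where
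\[
H(x)=px-\beta\log|1-y|+\log|K-y|.
\]
The function $\nu$ equals $p$, $\delta-1$, and $\delta$ on
\[
I_1=(-\infty,0),\quad I_2=(0,\log K),\quad I_3=(\log K,\infty),
\]
respectively. On these intervals,
\begin{equation}
\begin{aligned}
H'&=p+\frac{\beta y}{1-y}-\frac y{K-y}>p&&\text{on }I_1,\\
-H'&=1-\delta+\frac\beta{y-1}+\frac y{K-y}>1&&\text{on }I_2,\\
H'&=\delta-\frac\beta{y-1}+\frac K{y-K}>\delta&&\text{on }I_3.
\end{aligned}
\label{eq:Hprime}
\end{equation}
The first and third bounds use $1<\beta<K$. The second uses $\beta/(y-1)>(\beta-1)/(K-1)=\delta$. Since $|H|\to\infty$ at all endpoints, $H$ maps each $I_m$ bijectively onto $\R$.

\emph{Residues.} Truncate the strip to $|\operatorname{Re}z|<1/\rho$, remove discs of radius $\rho$ about the four singular points, and let $\rho\downarrow0$. On the two vertical sides and the four small arcs, $|\operatorname{Re}G|\to\infty$ uniformly while $\operatorname{Im}G$ stays bounded. These pieces have bounded length. They therefore contribute $o(1)$ both to the variation of $\arg(G-\xi)$ and to the integral of $1/(G-\xi)$.

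Traverse the upper edge from right to left. On $I_3$ and $I_1$, the real part of $G-\xi$ runs from $+\infty$ to $-\infty$ at positive height. On $I_2$, it runs from $-\infty$ to $+\infty$ at negative height. Each interval thus adds $\pi$ to the argument, and the lower edge adds the same amounts by symmetry. The total is $6\pi$, so $x_1,x_2,x_3$ are the only zeros of $G-\xi$ in the strip. They are simple by \eqref{eq:order}. The residue theorem gives
\begin{align*}
\sum_{m=1}^3\frac1{G'(x_m)}
&=\int_\R\frac{\nu(x)\,dx}{(H(x)-\xi)^2+\pi^2\nu(x)^2}\\
&=E_1-E_2+E_3,
\end{align*}
where $E_m$ is the absolute value of the integral over $I_m$.

Substitute $u=H(x)$ on $I_m$. Then $E_m$ is the mean of $1/|H'|$ under the Cauchy probability density
\[
\frac{|\nu|}{(u-\xi)^2+\pi^2\nu^2},
\]
whose median is $\xi$. By \eqref{eq:Hprime},
\[
0<E_1<1/p,\qquad0<E_2<1,\qquad0<E_3<1/\delta.
\]
This proves the upper bound. For the lower bound, it suffices to show that $E_3>1$.

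\emph{Location of the median.} By \eqref{eq:order}, $e^{x_3}=Kv$ with $v>1$. The function $\log v+4/(v+1)-1/v$ equals $1$ at $v=1$, and it is increasing because $4/(v+1)^2\le1/v$. Thus \eqref{eq:Glower} yields
\[
\xi=G(x_3)\ge\delta\log K+\delta.
\]
For $y>K$, the bound $K^n-\beta\ge K^n(1-\beta/K)>3\delta K^n$ gives
\[
H(x)=\delta x-\sum_{n\ge1}\frac{K^n-\beta}{ny^n}
\le\delta x+3\delta\log\Big(1-\frac Ky\Big).
\]
At $y=5K$, this is at most $\delta\log K+\delta\log(64/25)$, which is less than $\xi$ because $64/25<e$.

Every point of $I_3$ with $H(x)\ge\xi$ therefore has $y>5K$, and hence $H'(x)<\delta+1/4<1/2$. These points carry half of the Cauchy mass, so $E_3>1$.
\end{proof}

\subsection{The Hermitian Problem}

For Hermitian matrices of order $k$, define
\[
J(\bA,\bB)=\sum_{j=1}^k\psi\Big(\frac{\lambda_j(\bA)+\lambda_j(\bB)}2\Big).
\]

\begin{lemma}
\label{lem:hermitian}
Assume \eqref{eq:range}, and let $\gamma=\lambda((\bA+\bB)/2)$. Then $J(\bA,\bB)\ge M(e^{\gamma_1},\dots,e^{\gamma_k})$.
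\end{lemma}

\begin{proof}
\emph{Step 1: Generic spectra.} Call $\gamma$ exceptional if three of its coordinates are the pairwise means of three distinct points with the same value of $G$. Such triples of means lie on finitely many smooth curves in $\R^3$, parametrized by that value. The exceptional vectors therefore have measure zero.

Adding to $\bA$ a small matrix that is diagonal in an eigenbasis of $\bA+\bB$ makes $\gamma$ nonexceptional. The function $J$ is continuous. So is $M$ at positive vectors, because $h(\theta s)\to\infty$ locally confines the infimum in $h_2$ to a compact set of $\theta$. It is thus enough to treat a fixed nonexceptional $\gamma$.

\emph{Step 2: A minimizer with equal spectra.} Call a pair feasible if its mean has spectrum $\gamma$. Let
\[
\mathcal T=\{\tau:(\tau,\tau,2\gamma)\in\mathcal H_k\}.
\]
The cone $\mathcal H_k$ is convex and symmetric in its first two entries. Hence $(\lambda(\bA)+\lambda(\bB))/2\in\mathcal T$ for every feasible pair.

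The set $\mathcal T$ is closed and lies in the hyperplane $\sum_j\tau_j=\sum_j\gamma_j$. The function $\sum_j\psi(\tau_j)$ is coercive on this hyperplane, since $\psi\ge0$ and $\psi(x)\to\infty$ as $x\to\infty$. It therefore attains its minimum on $\mathcal T$. We may consequently assume that $(\bA,\bB)$ minimizes $J$ over all feasible pairs and that $\lambda(\bA)=\lambda(\bB)=\tau$.

\emph{Step 3: First-order condition.} For Hermitian $\mathbf E$, the pair $(\bA+t\mathbf E,\bB-t\mathbf E)$ is feasible. By Weyl's perturbation bound, both of its spectra are $\tau+O(t)$. Since $\psi$ is smooth, its value of $J$ is
\[
\tfrac12\tr\psi(\bA+t\mathbf E)+\tfrac12\tr\psi(\bB-t\mathbf E)+O(t^2).
\]
The derivative at $t=0$ must vanish for every $\mathbf E$. Thus $\psi'(\bA)=\psi'(\bB)$.

Decompose $\mathbb C^k$ orthogonally into minimal common invariant subspaces of $\bA$ and $\bB$. Let $(\bA_0,\bB_0)$ be one of the resulting blocks. A Hermitian matrix commuting with both $\bA_0$ and $\bB_0$ is scalar, since its eigenspaces are invariant. In particular,
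\[
\psi'(\bA_0)=\psi'(\bB_0)=\mu\mathbf I
\]
for some $\mu>0$. All eigenvalues of $\bA_0$ and $\bB_0$ therefore lie in one level set of $G$.

\emph{Step 4: No block uses three values.} Suppose that three points $x_1<x_2<x_3$ all occur among the eigenvalues of $\bA_0$ and $\bB_0$. For each $m$, choose one of the two matrices that has the eigenvalue $x_m$, and a corresponding unit eigenvector $\mathbf z_m$. Given $u_1+u_2+u_3=0$, add $2tu_m\mathbf z_m\mathbf z_m^*$ to the chosen matrix. This produces $\bA_t,\bB_t$ with $\tr(\bA_t+\bB_t)=\tr(\bA_0+\bB_0)$.

Consider the linear map
\[
(\mathbf S,\mathbf T)\mapsto[\mathbf S,\bA_0]+[\mathbf T,\bB_0]
\]
on pairs of skew-Hermitian matrices. A Hermitian matrix orthogonal to its range commutes with $\bA_0$ and $\bB_0$, and so is scalar. The map is therefore onto the traceless Hermitian matrices. By the implicit function theorem, for small $t$ there are skew-Hermitian $\mathbf S,\mathbf T$ with
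\[
e^{\mathbf S}\bA_te^{-\mathbf S}+e^{\mathbf T}\bB_te^{-\mathbf T}=\bA_0+\bB_0.
\]
Replacing the block by these two conjugates gives a feasible pair.

Take $t$ small relative to the gaps between distinct entries of $\tau$. Among the positions where $\tau_j=x_m$, one entry of one of the two full ordered spectra has moved by $2tu_m$. All other entries are unchanged. With $g_m=G'(x_m)$, the change in $J$ is therefore
\[
\sum_m[\psi(x_m+tu_m)-\psi(x_m)]
=\frac{\mu t^2}2\sum_mg_mu_m^2+O(t^3).
\]
By \eqref{eq:order}, $g_1,g_3>0>g_2$. Put $D=1/g_1+1/g_3$ and choose $(u_1,u_2,u_3)=(1/g_1,-D,1/g_3)$. Lemma~\ref{lem:roots} gives
\[
\sum_mg_mu_m^2=D+g_2D^2=g_2D\sum_m\frac1{g_m}<0,
\]
which contradicts minimality.

\emph{Step 5: Blocks have order at most two.} By Step~4, every block has the form
\[
\bA_0=x\mathbf I+(x'-x)\mathbf P,\qquad\bB_0=x\mathbf I+(x'-x)\mathbf Q,
\]
with $x<x'$ and orthogonal projections $\mathbf P,\mathbf Q$. If either projection is scalar, the block has order one by minimality. Otherwise, take an eigenvector $\mathbf z$ of $\mathbf{PQP}$ in the range of $\mathbf P$. The span of $\mathbf z$ and $\mathbf{Qz}$ is invariant under both projections. The block then has order two, and both $\bA_0$ and $\bB_0$ have spectrum $\{x,x'\}$.

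\emph{Step 6: The matching.} Because $\bA$ and $\bB$ have equal spectra, $J=\frac12\tr\psi(\bA)+\frac12\tr\psi(\bB)$, and this expression is additive over blocks.

A block of order two contributes $\psi(x)+\psi(x')$. Its mean has eigenvalues $\gamma_j\ge\gamma_l$ in $[x,x']$ with sum $x+x'$. Taking $\theta=e^{x'-\gamma_j}$ shows that the contribution is at least $h_2(e^{\gamma_j},e^{\gamma_l})$.

Represent each block $(a,b)$ of order one by a directed edge from $a$ to $b$. The blocks of order two contribute the same eigenvalues to $\bA$ and $\bB$. Hence every vertex has equal indegree and outdegree, and the edges split into simple directed cycles. Each cycle lies in a level set of $G$, so its length is at most three. Length three is excluded because $\gamma$ is nonexceptional.

A cycle of length two on $a,b$ supplies two coordinates $\gamma_j=\gamma_l=(a+b)/2$. It contributes $\psi(a)+\psi(b)\ge h_2(e^{\gamma_j},e^{\gamma_l})$. A loop supplies one coordinate $\gamma_j$ and contributes $h(e^{\gamma_j})$. We have thus found a matching whose cost is at most $J$.
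\end{proof}

\subsection{Proof of Lemma~\ref{lem:matching}}

Write $s_j=\sigma_j(\bU\bV)$. There are four cases.

\emph{Case $\delta\ge p/(1+4p)$.} Lemma~\ref{lem:horn} applies with $f=h$, and the empty matching gives $\sum_jh(s_j)\ge M(\mathbf s)$.

\emph{Case \eqref{eq:range}.} We may assume that $k=\rank(\bU\bV)\ge1$. Let $\bU\bV=\mathbf P\boldsymbol\Sigma\mathbf Q^\top$ be a compact SVD, and let the $k$ columns of $\mathbf Z$ be an orthonormal basis of the range of $\bV\mathbf Q$. The $k\times k$ matrices
\[
\bU'=\mathbf P^\top\bU\mathbf Z,\qquad\bV'=\mathbf Z^\top\bV\mathbf Q
\]
have product $\boldsymbol\Sigma$ and are therefore invertible. Their singular values are at most the corresponding ones of $\bU$ and $\bV$.

By Lemma~\ref{lem:cone}, there are Hermitian $\bA,\bB$ with spectra $2\log\sigma(\bU')$ and $2\log\sigma(\bV')$ whose mean has spectrum $(\log s_j)_{j\le k}$. Since $h$ is nonnegative and increasing, Lemma~\ref{lem:hermitian} gives
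\[
\sum_{j\le r}h(\sigma_j(\bU)\sigma_j(\bV))\ge J(\bA,\bB)\ge M(s_1,\dots,s_k).
\]
Leaving the zero singular values unmatched shows that the last quantity is at least $M(s_1,\dots,s_r)$.

\emph{Case $\delta=0$.} The function $t^p(1+t)^{q-1}$ is nondecreasing in $q$, and hence so is $M$. Apply the preceding cases with $q'>q$, bound the matching cost for $q'$ below by that for $q$, and let $q'\downarrow q$.

\emph{Case $\delta<0$.} Here $h$ vanishes at zero and at infinity, so $h_2=0$. Thus $M(\mathbf s)=0$ if $r$ is even, and $M(\mathbf s)=\min_jh(s_j)$ if $r$ is odd. It remains to treat $r=2k-1$ with $s_r>0$.

Put $t=\sigma_k(\bU)\sigma_k(\bV)$. Lemma~\ref{lem:horn} gives $t\ge s_r$. Since $2k>r$, the span of the first $k$ right singular vectors of $\bU$ meets the span of the first $k$ left singular vectors of $\bV$ in a nonzero vector $\mathbf z$. We can write $\mathbf z=\bV\mathbf v$ with $\|\mathbf z\|\ge\sigma_k(\bV)\|\mathbf v\|$, and $\|\bU\mathbf z\|\ge\sigma_k(\bU)\|\mathbf z\|$. Hence $t\le s_1$. As $h$ increases and then decreases,
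\[
h(t)\ge\min\{h(s_1),h(s_r)\}\ge M(\mathbf s).
\]
This completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:matching}}

The problem separates over transform-domain slices. Fix a slice $\mathbf X$ of rank $k$ with compact SVD $\mathbf P\boldsymbol\Sigma\mathbf Q^\top$, and omit the common factor $1/\ell$. Young's inequality gives
\begin{equation}
w(ab)\Big(\frac{a^{p_1}}{p_1}+\frac{b^{p_2}}{p_2}\Big)\ge\frac1ph(ab),
\label{eq:young}
\end{equation}
with equality when $a^{p_1}=b^{p_2}$. By Lemma~\ref{lem:matching}, every factorization of $\mathbf X$ therefore costs at least $M(\sigma(\mathbf X))/p$, for all admissible exponents.

The factors $\mathbf P\boldsymbol\Sigma^{p/p_1}$ and $\boldsymbol\Sigma^{p/p_2}\mathbf Q^\top$, padded with zeros, cost $\sum_jh(\sigma_j(\mathbf X))/p$. Hence $\Phi_{p_1,p_2}\le R$.

It remains to realize the matching cost when $p_1=p_2=2p$. Fix a matching and a number $\theta\ge1$ for each of its pairs. For a pair with singular values $s\ge t$, let $\bD=\diag(\sqrt{\theta s},\sqrt{t/\theta})$, and let $\mathbf O_\varphi$ be the planar rotation through $\varphi$.

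The matrix $\bD\mathbf O_\varphi\bD$ has determinant $st$. Its spectral norm is $\theta s\ge s$ at $\varphi=0$ and $\sqrt{st}\le s$ at $\varphi=\pi/2$. For some $\varphi$, its singular values are therefore $s,t$. Thus $\diag(s,t)$ is a product of two real matrices, each with the singular values of $\bD$. An unmatched value $s$ is factored as $\sqrt s\cdot\sqrt s$.

Taking direct sums and permuting coordinates gives $r\times r$ matrices $\bU_0,\bV_0$ of rank $k$ with equal singular values and product $\boldsymbol\Sigma\oplus\mathbf0$. Since the product also has rank $k$, the last $r-k$ rows of $\bU_0$ and the last $r-k$ columns of $\bV_0$ vanish. Delete them, and multiply by $\mathbf P$ on the left and $\mathbf Q^\top$ on the right. This gives factors of $\mathbf X$ with the same nonzero singular values.

Equality holds in \eqref{eq:young} for these factors. Each pair contributes $[h(\theta s)+h(t/\theta)]/p$, and each unmatched value contributes $h(s)/p$. Optimizing over the matching and the numbers $\theta$ proves \eqref{eq:matching}, and then \eqref{eq:sandwich}. If $\delta>0$, each infimum over $\theta$ is attained because $h$ tends to infinity.\hfill$\square$

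\subsection{Proof of Corollary~\ref{cor:test}}

If \eqref{eq:test} holds for all pairs, every matching in slice $i$ costs $\sum_jh(\sigma_{ij})$. Theorem~\ref{thm:matching} then gives $\Phi_{p_1,p_2}(\X)=R(\X)$, and the balanced factors attain this value. If \eqref{eq:test} fails for one pair, matching only that pair shows that $\Phi_{2p,2p}(\X)<R(\X)$.

For $\delta\ge0$, monotonicity gives $h_2(s,0)=h(s)$. Under \eqref{eq:threshold}, convexity of $\psi$ gives $h_2(s,t)=h(s)+h(t)$ for $t>0$ as well.

Finally, assume \eqref{eq:range} and $h_2(s,t)<h(s)+h(t)$. Then $t>0$, and the infimum is attained at some $\theta>1$. Stationarity shows that $G$ takes the same value at $x=\log(\theta s)$ and at $\log(t/\theta)$. Hence $G(x)\le G(x_-)$. By \eqref{eq:psi1},
\[
\psi'(x_-)\le p\,\psi(x_-)\le pe^{\delta x_-}\le pK^\delta,
\]
so $G(x)\le(1+\delta)\log K$. By \eqref{eq:Glower}, either $x\le\log K$ or $\delta x\le G(x)$. In both cases, $0<t\le s<e^x\le K^{1+1/\delta}$. A violating pair thus has both of its values in the stated interval.\hfill$\square$

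\subsection{Proof of Theorem~\ref{thm:constant}}
\label{app:constant}

Since $\kappa\le1$, Theorem~\ref{thm:matching} reduces \eqref{eq:comparison} to
\begin{equation}
h_2(s,t)\ge\kappa\,[h(s)+h(t)],\qquad s\ge t\ge0.
\label{eq:pair}
\end{equation}
Under \eqref{eq:threshold}, convexity gives $\kappa=1$ and equality in \eqref{eq:pair}. If $\delta<0$, taking $b=1/a$ and $a\to\infty$ in \eqref{eq:kappa} gives $\kappa=0$.

If $\delta=0$, then $h$ increases to $1$, so $h_2(s,t)\ge h(s)\ge[h(s)+h(t)]/2$. The case $s=t$ gives $\kappa\ge1/2$. Taking $(a,b)=(s^3,1/s)$ and $s\to\infty$ gives $\kappa=1/2$.

Now assume \eqref{eq:range}. The case $t=0$ is immediate. Let $\kappa'$ be the infimum of
\[
\frac{\psi(z_1)+\psi(z_4)}{\psi(z_2)+\psi(z_3)}
\]
over $z_1\le z_2\le z_3\le z_4$ with $z_1+z_4=z_2+z_3$. Restricting to $z_2=z_3$ gives $\kappa$, and $\psi$ is not convex, so $\kappa'\le\kappa<1$. We must show that $\kappa'=\kappa$.

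For fixed $z_2,z_3$, the minimum over $z_1,z_4$ is attained. If it is less than one, the minimizer has $z_1<z_2$ and $G(z_1)=G(z_4)$. This value lies in $[G(x_+),G(x_-)]$, which confines all four points to a fixed compact interval. Hence $\kappa'$ is attained at a point with $z_1<z_2$ and $z_3<z_4$.

Suppose that $z_2<z_3$ there. The function
\[
\psi(z_1)+\psi(z_4)-\kappa'\psi(z_2)-\kappa'\psi(z_3)
\]
then has an interior local minimum on the constraint hyperplane. The first-order condition is
\[
\psi'(z_1)=\psi'(z_4)=\kappa'\psi'(z_2)=\kappa'\psi'(z_3).
\]
With $g_m=G'(z_m)$, the second-order condition is
\begin{equation}
g_1u_1^2-g_2u_2^2-g_3u_3^2+g_4u_4^2\ge0
\label{eq:second}
\end{equation}
whenever $u_1+u_4=u_2+u_3$.

Since $G(z_2)=G(z_3)>G(z_4)$, the value $G(z_2)$ is taken a third time to the right of $z_4$. By \eqref{eq:order}, $G'$ is positive at that third point, and $g_2>0>g_3$. Lemma~\ref{lem:roots} therefore gives
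\begin{equation}
\frac1{g_2}+\frac1{g_3}<\frac1p+\frac1\delta.
\label{eq:contradiction}
\end{equation}

Testing \eqref{eq:second} with $(1,1,0,0)$ and $(0,1,0,1)$ gives $g_1,g_4\ge g_2>0$. As $z_4>z_3>x_-$, it follows that $z_4>x_+$. Thus $g_1<p$ and $g_4<\delta$ by \eqref{eq:slopes}. Now put $D=1/g_1+1/g_4-1/g_3>0$ and test with $(1/g_1,D,1/g_3,1/g_4)$. This gives $D-g_2D^2\ge0$, so
\[
\frac1{g_2}+\frac1{g_3}\ge\frac1{g_1}+\frac1{g_4}>\frac1p+\frac1\delta,
\]
contradicting \eqref{eq:contradiction}. Hence $z_2=z_3$ and $\kappa'=\kappa$, which proves \eqref{eq:pair}. At this minimizer $\psi(z_4)>\psi(z_3)$, so $\kappa>1/2$.

For sharpness, take a tensor whose only nonzero slice is $s\mathbf I_2$, padded with zeros. By \eqref{eq:matching}, $\Phi_{2p,2p}/R\le h_2(s,s)/(2h(s))$. The infimum of this ratio over $s>0$ is $\kappa$.

Finally, fix admissible exponents and put $\eta=p/p_1\in(0,1)$. Sufficiency of \eqref{eq:threshold} is part of Corollary~\ref{cor:test}. If \eqref{eq:threshold} fails, $\psi$ is strictly concave on some interval $[\log b,\log a]$ with $a>b$. Use the padded factors
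\[
\diag(a^\eta,b^\eta),\qquad\diag(b^{1-\eta},a^{1-\eta})
\]
in one slice and zeros in the others. By the equality case of \eqref{eq:young}, they cost $[h(a)+h(b)]/(p\ell)$. Strict concavity gives
\[
h(a)+h(b)<h(a^\eta b^{1-\eta})+h(a^{1-\eta}b^\eta),
\]
so their product violates \eqref{eq:identity}.\hfill$\square$

\section{Proof for Product-Induced Weights}
\label{app:product}

We prove Theorem~\ref{thm:product}. Fix a slice $\mathbf X=\bU_1\cdots\bU_d$ of rank $k$, with singular values $s_j$ and weights $w_j$. Put $t_j=\prod_l\sigma_j(\bU_l)$. By Young's inequality, this slice contributes at least $(p\ell)^{-1}\sum_{j\le k}w_jt_j^p$.

Repeated use of Lemma~\ref{lem:horn} gives
\[
\Delta_j:=\sum_{m\le j}\log(t_m/s_m)\ge0,\qquad j\le k.
\]
Let $a_j=w_js_j^p$ for $j\le k$, and let $a_{k+1}=0$. The inequality $e^u\ge1+u$ and summation by parts yield
\begin{align*}
\sum_{j\le k}w_jt_j^p
&\ge\sum_{j\le k}a_j\big(1+p\log(t_j/s_j)\big)\\
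&=\sum_{j\le k}a_j+p\sum_{j\le k}(a_j-a_{j+1})\Delta_j
\ge\sum_{j\le k}a_j.
\end{align*}
This is the lower bound in \eqref{eq:product}. If $\mathbf X=\mathbf P\boldsymbol\Sigma\mathbf Q^\top$ is a compact SVD, the zero-padded factors
\[
\mathbf P\boldsymbol\Sigma^{p/p_1},\ \boldsymbol\Sigma^{p/p_2},\ \dots,\ \boldsymbol\Sigma^{p/p_d}\mathbf Q^\top
\]
attain it. For $W=W_\X$ we have $a_j=h(s_j)$, which is nonincreasing in $j$ when $p+q\ge1$.

If $p+q<1$, choose $s>t>0$ with $h(s)<h(t)$. For $\theta>1$, put $\bD=\diag(\theta s,t/\theta)$. Take $\bU_1=\bD^{p/p_1}\mathbf O_\varphi$ and $\bU_l=\bD^{p/p_l}$ for $l\ge2$. The product has determinant $st$. Its spectral norm exceeds $s$ at $\varphi=0$ and, for $\theta$ near one, is less than $s$ at $\varphi=\pi/2$. Some $\varphi$ therefore gives singular values $s,t$.

Place these factors, padded with zeros, in a single slice. With the weights induced by their product, they cost
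\[
\frac{\theta^ph(s)+\theta^{-p}h(t)}{p\ell}.
\]
At $\theta=1$ this equals the left side of \eqref{eq:product}, and its derivative there is $[h(s)-h(t)]/\ell<0$. Hence \eqref{eq:product} fails.\hfill$\square$

\end{document}
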